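# A Short Proof of the Stability of the Restricted Isometry Property under Wasserstein Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

This work revisits the two distributional guarantees of Chen and Lavaei for matrix sensing. The first states that the Restricted Isometry Property (RIP) survives a small change, in Wasserstein distance, of the law of the sensing operator. Its existing proof uses a covering argument, five lemmas and a corollary. We prove it by expanding one square and applying Markov's inequality once. This also removes a dimension factor and gives an error term that is optimal up to a constant. The second guarantee states that SVD preconditioning produces an approximately Gaussian operator. We derive it from one trace identity, without singular-subspace perturbation theory. As in the original proof, the singular vectors must be aligned, and we show that the Wasserstein estimate is false otherwise.

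## 1 Introduction

Matrix sensing is the task of recovering a low-rank matrix $M^*$ from the data $b=\mathcal A(M^*)$, where $\mathcal A(M)=[\langle A_1,M\rangle,\dots,\langle A_m,M\rangle]^\top$. When $M^*\in\mathbb R^{n\times n}$ is positive semidefinite of rank $r$, a standard formulation is

$$\min_{X\in\mathbb R^{n\times r}}\ \tfrac12\|\mathcal A(XX^\top)-b\|^2. \tag{1}$$

The landscape of (1) is commonly analyzed through the following quantity.

**Definition 1.1** (RIP constant). For a natural number $s$, let

$$\delta_s(\mathcal A)=\sup\big\{\,\big|\|\mathcal A(X)\|^2-1\big| \;:\; \operatorname{rank}(X)\le s,\ \|X\|_F=1\,\big\}.$$

We allow this number to exceed 1. When $\delta_{2r}<1/2$, problem (1) has no spurious second-order critical points (Zhang et al., 2021). The usual examples with small RIP constants belong to the next class.

**Definition 1.2** (Recht et al., 2010). A random operator $\mathcal A$ is *nearly isometrically distributed* if there is $\gamma>0$ such that, whenever $\|X\|_F=1$, $0<\epsilon<1$ and $t>0$, one has $\mathbf E\|\mathcal A(X)\|^2=1$ and

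$$\mathbf P\big(\big|\|\mathcal A(X)\|^2-1\big|\ge\epsilon\big)\le 2e^{-\frac m2(\epsilon^2/2-\epsilon^3/3)},\qquad \mathbf P\big(\|\mathcal A\|_{\rm op}\ge 1+\tfrac n{\sqrt m}+t\big)\le e^{-\gamma mt^2}.$$

For such an operator and any level $\delta_0\in(0,1)$, Recht et al. (2010, Theorem 4.2) give constants $c_0,c_1>0$, depending only on $\delta_0$ and $\gamma$, such that

$$\mathbf P\big(\delta_r(\mathcal A)\le\delta_0\big)\ge 1-e^{-c_1m}\quad\text{whenever } m\ge c_0nr\log n. \tag{2}$$

Chen and Lavaei, cited below as CL, take (2) as a hypothesis and ask what happens when the law of $\mathcal A$ moves by a Wasserstein distance $w$. Their Theorem 3.7, which is our main target, bounds the additional probability that the RIP fails at level $\delta$ by $c_2(1+n/\sqrt m)w/\delta$. They couple the two operators, compare them on a net of low-rank matrices, and extend the comparison using high-probability bounds on both operator norms. Their Theorem 4.4 treats preconditioning through the Wedin and Davis–Kahan theorems and a Procrustes alignment.

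We keep their coupling and their use of Markov's inequality, but apply these to $\sqrt{1+\delta_r}$, which is a globally 1-Lipschitz function of the operator. The net, the norm bounds and the transfer of those bounds between the two laws all disappear.

The deterministic inequalities that we use have known antecedents, and we prove both in full. Lemma 3.1 is the low-rank form of Theorem 1 of Herman & Strohmer (2010). Lemma 4.1 is the polar-factor bound of Chen & Sun (1989) and Li & Sun (2002). A proof of it by direct expansion also appears in Li et al. (2026, Proposition 2). Our contribution is the reduction of CL's theorems to these inequalities, the sharper bounds that result, and the correction of their preconditioning statement.

Section 2 presents the ideas for a single measurement. Section 3 treats perturbations, and Section 4 treats preconditioning. Appendix A alone contains the entire proof of the main theorem.

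**Definitions and Notations** We assume $n\ge2$ and identify an operator $\mathcal A$ with the matrix $A\in\mathbb R^{m\times n^2}$ whose rows are the vectorized sensing matrices. Its singular values are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and $\|\mathcal A\|_\infty$ is its largest absolute entry. The law of $Z$ is $\mathcal L(Z)$. The distance $W_1(P,Q)$ is the minimum of $\mathbf E\|A-B\|_F$ over couplings of $A\sim P$ and $B\sim Q$. This minimum is attained, and it equals the supremum of $\mathbf Ef(B)-\mathbf Ef(A)$ over 1-Lipschitz functions $f$ (Villani, 2009, Chapters 4–5). For $m<n^2$, the Haar measure $\mu$ is the unique law on $m\times n^2$ matrices with orthonormal rows that is invariant under right multiplication by orthogonal matrices.

## 2 Illustrative Example

Let $m=1$, so that the two operators are nonzero vectors $a$ and $b$. For every unit vector $x$, the measurements $\langle a,x\rangle$ and $\langle b,x\rangle$ differ by at most $\|a-b\|$. This estimate is already uniform in $x$, so no net is needed.

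Preconditioning replaces $a$ by $\hat a=a/\|a\|$. The identity

$$2\langle a-b,\hat a-\hat b\rangle=(\|a\|+\|b\|)\,\|\hat a-\hat b\|^2$$

gives $\|\hat a-\hat b\|\le2\|a-b\|/(\|a\|+\|b\|)$, the inequality of Dunkl & Williams (1964). Normalization is therefore stable unless $a$ is short.

This exception is unavoidable. Let $a$ be standard Gaussian and let $q=\mathbf P(\|a\|\le\tau)$. Put $b=\|a\|e_1$ when $\|a\|\le\tau$, and $b=a$ otherwise. The laws of $a$ and $b$ are within $2\tau q$. The test function $|x_1|$ shows that the laws of $\hat a$ and $\hat b$ are at least $q(1-1/n)$ apart. The ratio is unbounded as $\tau\to0$, so an estimate linear in $w$ must exclude a rare event.

## 3 Perturbed Isometrical Distribution

**Lemma 3.1.** *Any two sensing operators satisfy*

$$\sqrt{1+\delta_r(\mathcal B)}\le\sqrt{1+\delta_r(\mathcal A)}+\|A-B\|_F .$$

**Theorem 3.2** (RIP under Wasserstein perturbation). *Let $\mathcal A\sim P$ and $\mathcal B\sim Q$ be arbitrary random operators with $W_1(P,Q)=w$. For every $\delta\in(0,1)$,*

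$$\mathbf P\big(\delta_r(\mathcal B)>\delta\big)\le\mathbf P\big(\delta_r(\mathcal A)>\delta/2\big)+\frac{6w}{\delta}. \tag{3}$$

*In particular, let $\mathcal A$ be nearly isometrically distributed, with constants $c_0,c_1$ in (2) for the level $\delta/2$. If $m\ge c_0nr\log n$, then*

$$\mathbf P\big(\delta_r(\mathcal B)\le\delta\big)\ge1-e^{-c_1m}-\frac{6w}{\delta}. \tag{4}$$

Both statements are proved in Appendix A.

*Remark* 3.3. Since $1+n/\sqrt m\ge1$, inequality (4) implies Theorem 3.7 of CL with $c_2=6$. Their proof also invokes the hypothesis on $P$ at a level below $\delta$, namely $\delta/3$.

The order $w/\delta$ is optimal. Let $\mathcal A$ be as in (4). Independently, with probability $p$, multiply the first column of $A$ by $1+\delta$. That column has expected norm at most 1, so $w\le p\delta$. Because $(1+\delta)^2(1-\delta/2)>1+\delta$, the new operator violates the RIP at level $\delta$ with probability at least $p(1-e^{-c_1m})\ge(1-e^{-c_1m})w/\delta$.

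The same expansion of a square handles entrywise perturbations.

**Corollary 3.4.** *Suppose that $\delta_s(\mathcal A)\le\delta<1$ and $\|\mathcal N\|_\infty\le\varepsilon<\frac{1-\delta}{2mn^2\|\mathcal A\|_\infty}$. Then*

$$\delta_s(\mathcal A+\mathcal N)\le\delta+\min\Big\{\frac{4mn^2\|\mathcal A\|_\infty\varepsilon}{2+mn^2\varepsilon^2},\ \ 3\sqrt m\,n\,\varepsilon\sqrt{1+\delta}\Big\}.$$

The proof is in Appendix B.

*Remark* 3.5. The first bound implies Theorem 3.1 of CL. Under their sub-Gaussian assumption, $\|\mathcal N\|_\infty\le c\sigma/\sqrt m$ with probability at least $1-2e^{-c^2}$. For this value of $\varepsilon$, the second increment is $3cn\sigma\sqrt{1+\delta}\le2c\sqrt m\,n^2\sigma\sqrt{1+\delta}$, which gives their Corollary 3.3. A union bound with the RIP event for $\mathcal A$ then gives their Theorem 3.4.

## 4 Preconditioning of Matrix Sensing

Let $m<n^2$, and let $B=U_B\Sigma_BV_B^\top$ be a measurably chosen thin SVD. The algorithm of CL replaces $B$ by $V_B^\top$. In this section, a *Gaussian* matrix has i.i.d. $\mathcal N(0,1/m)$ entries.

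### 4.1 Aligned Bases as Sensing Matrices

We write the output of the algorithm in the basis

$$\widehat B=U_BV_B^\top .$$

Since $\|\widehat Bx\|=\|V_B^\top x\|$ for all $x$, the two bases give the same objective (1) and the same RIP constants. Moreover,

$$\|\widehat B-\widehat A\|_F=\|(U_A^\top U_B)V_B^\top-V_A^\top\|_F .$$

Thus $\widehat B$ supplies an explicit orthogonal alignment in place of the Procrustes step in Appendix F of CL.

**Lemma 4.1.** *For all $A,B\in\mathbb R^{m\times n^2}$, regardless of rank,*

$$\big(\sigma_m(A)+\sigma_m(B)\big)\,\|\widehat A-\widehat B\|_F\le2\|A-B\|_F .$$

**Theorem 4.2** (Approximate Gaussianization). *Let $m\le n^2/4$. Let $A$ be Gaussian, and let $B$ be optimally coupled to $A$, with $W_1(\mathcal L(A),\mathcal L(B))=w$. Put*

$$p=e^{-n^2/32},\qquad \eta=\frac{8\sqrt m}{n}\,w+2\sqrt m\,p .$$

1. *The rows of $\widehat B$ are orthonormal, and $\mathcal L(\widehat A)=\mu$.*
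2. *There is an event $E$ of probability at least $1-p$ such that*
$$W_1\big(\mathcal L(\widehat B\mid E),\mu\big)\le\frac{8}{1-p}\,\frac{\sqrt m}{n}\,w .$$
*Without conditioning, $W_1(\mathcal L(\widehat B),\mu)\le\eta$.*
3. *Every row $\widehat B_i$ satisfies*
$$\frac1{n^2}\sum_{j=1}^{n^2}W_1\big(\mathcal L(n\widehat B_{ij}),\mathcal N(0,1)\big)\le W_1\big(\mathcal L(\widehat B_i),\mathcal N(0,n^{-2}I)\big)\le\eta+\frac{\sqrt2}{n}.$$

Both statements are proved in Appendix C.

*Remark* 4.3. This is Theorem 4.4 of CL with the alignment and the high-probability event made explicit. The errors vanish as $n\to\infty$ whenever $\sqrt m\,w/n\to0$, and in particular for bounded $w$ in their regime $m\ll n^2$. After rescaling by $n$, the average over $j$ is needed. Setting one column of $A$ to zero costs $w\le1$ and makes that column of $\widehat B$ zero.

Their remaining RIP bounds need no simplification. The inequalities $\|Ax\|/\sigma_1(A)\le\|V_A^\top x\|\le\|x\|$ give $\delta_s(V_A^\top)\le1-(1-\delta_s(\mathcal A))/\sigma_1^2(A)$, which is their Theorem 4.6. Their Theorem 4.9 follows by a union bound from (2) and their assumed bound on $\sigma_1(A)$.

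### 4.2 Unaligned Bases

The statement of Theorem 4.4 in CL is written for $V_B^\top$ and omits the alignment used in its proof. Read in that way, its Wasserstein estimate is false, although its assertion about the entries remains true in the averaged sense above.

**Proposition 4.4.** *Let $m<n^2$, let $A$ be Gaussian, and write $w=W_1(\mathcal L(A),\mathcal L(B))$.*

*(a) There is an absolute constant $\kappa>0$ such that, for every even $m$, some $B$ satisfies*

$$\frac{\sqrt m}{n}\,w\le\frac8n\qquad\text{and}\qquad W_1\big(\mathcal L(V_B^\top),\mathcal L(V_A^\top)\big)\ge\frac{\kappa\sqrt m}{4n},$$

*whatever signs are chosen for the singular vectors. The lower bound keeps its order after conditioning on events of probability $1-o(1)$.*

*(b) For every $B$ and every row $v$ of $V_B^\top$,*

$$\frac1{n^2}\sum_{j=1}^{n^2}W_1\big(\mathcal L(nv_j),\mathcal N(0,1)\big)\le(6+2w)\frac{\sqrt m}{n}.$$

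The proof is in Appendix D. None of the preceding results depends on it.

## 5 Conclusion

The stability of the RIP under a change of distribution follows from the Lipschitz continuity of $\sqrt{1+\delta_r}$. The additional failure probability is at most $6w/\delta$, for every reference law and in every dimension. The Gaussianization theorem follows in a similar way from the stability of the polar factor. It holds for aligned bases, which define the same optimization problem as the original algorithm.

## References

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

C. Chen and J.-G. Sun. Perturbation bounds for the polar factors. *J. Comput. Math.* 7:397–401, 1989.

Y. Chen and J. Lavaei (CL). Measurement manipulation of the matrix sensing problem to improve optimization landscape. Manuscript. Our numbering follows the version containing the Wasserstein results.

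K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

C. F. Dunkl and K. S. Williams. A simple norm inequality. *Amer. Math. Monthly* 71:53–54, 1964.

M. A. Herman and T. Strohmer. General deviants: an analysis of perturbations in compressed sensing. *IEEE J. Sel. Top. Signal Process.* 4:342–349, 2010.

C. Li, X. Han, X. Huang et al. Scaling Muon for diffusion transformers. arXiv:2608.20818, 2026.

W. Li and W. Sun. Perturbation bounds of unitary and subunitary polar factors. *SIAM J. Matrix Anal. Appl.* 23:1183–1193, 2002.

B. Recht, M. Fazel and P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review* 52:471–501, 2010.

C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

H. Zhang, Y. Bi and J. Lavaei. General low-rank matrix optimization: geometric analysis and sharper bounds. *NeurIPS*, 2021.

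## A Proof of Lemma 3.1 and Theorem 3.2

*Proof of Lemma 3.1.* Let $t=\|A-B\|_F$. If $\|X\|_F=1$, then $\mathcal B(X)=\mathcal A(X)+e$ with $\|e\|\le t$. Expanding the square gives

$$\big|\|\mathcal B(X)\|^2-\|\mathcal A(X)\|^2\big|\le2t\|\mathcal A(X)\|+t^2. \tag{5}$$

For $X$ of rank at most $r$, we have $\|\mathcal A(X)\|\le\sqrt{1+\delta_r(\mathcal A)}$. Hence

$$1+\delta_r(\mathcal B)\le1+\delta_r(\mathcal A)+2t\sqrt{1+\delta_r(\mathcal A)}+t^2=\big(\sqrt{1+\delta_r(\mathcal A)}+t\big)^2. \qquad\square$$

*Proof of Theorem 3.2.* Couple the operators so that $\mathbf E\|A-B\|_F=w$. If $\delta_r(\mathcal A)\le\delta/2$ and $\delta_r(\mathcal B)>\delta$, Lemma 3.1 forces

$$\|A-B\|_F>\sqrt{1+\delta}-\sqrt{1+\delta/2}=\frac{\delta/2}{\sqrt{1+\delta}+\sqrt{1+\delta/2}}>\frac\delta6 .$$

By Markov's inequality, this has probability at most $6w/\delta$. This proves (3), and substituting (2) gives (4). $\square$

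## B Proof of Corollary 3.4

*Proof.* Put $a=\sqrt m\,n\|\mathcal A\|_\infty$ and $t=\sqrt m\,n\varepsilon$. These numbers bound the Frobenius norms of $\mathcal A$ and $\mathcal N$, and the hypothesis reads $2at<1-\delta$.

Let $X$ have unit norm and rank at most $s$, and put $u=\|\mathcal A(X)\|$. Take $Y=e_1y^\top$, where $y$ is a unit vector orthogonal to the first row of $X$. Since $X$ and $Y$ are orthonormal,

$$2at<1-\delta\le\|\mathcal A(Y)\|^2\le a^2-u^2\le2a(a-u).$$

Thus $u\le a-t$, and so $t^2\le at<1/2$. By (5), it suffices to bound $2tu+t^2$. This quantity is at most $3t\sqrt{1+\delta}$, because $u\le\sqrt{1+\delta}$ and $t<1$. It is also at most $t(2a-t)\le4at/(2+t^2)$, because

$$(2a-t)(2+t^2)=4a-t(2-2at+t^2)\le4a. \qquad\square$$

## C Proof of Lemma 4.1 and Theorem 4.2

*Proof of Lemma 4.1.* Write $A=H_A\widehat A$ with $H_A=U_A\Sigma_AU_A^\top\succeq\sigma_m(A)I$, and likewise for $B$. Let $D=\widehat A-\widehat B$. Since $\widehat A\widehat A^\top=\widehat B\widehat B^\top=I$, both $\widehat AD^\top$ and $-\widehat BD^\top$ have symmetric part $\frac12DD^\top$. Therefore

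$$2\langle A-B,D\rangle=\operatorname{tr}\big((H_A+H_B)DD^\top\big)\ge\big(\sigma_m(A)+\sigma_m(B)\big)\|D\|_F^2 .$$

The Cauchy–Schwarz inequality finishes the proof. $\square$

Like CL, we use the standard estimates for Gaussian singular values (Davidson & Szarek, 2001, Theorem II.13). With $\lambda=n/\sqrt m$, they state that $\lambda-1\le\mathbf E\sigma_m(A)\le\mathbf E\sigma_1(A)\le\lambda+1$ and, for $t>0$,

$$\max\big\{\mathbf P(\sigma_m(A)\le\lambda-1-t),\ \mathbf P(\sigma_1(A)\ge\lambda+1+t)\big\}\le e^{-mt^2/2}. \tag{6}$$

*Proof of Theorem 4.2.* (1) Orthonormality holds by construction. Almost surely, $\widehat A=(AA^\top)^{-1/2}A$. For orthogonal $O$, the map $A\mapsto AO$ preserves the law of $A$, fixes $AA^\top$, and sends $\widehat A$ to $\widehat AO$. Hence $\widehat A$ has law $\mu$, even conditionally on $AA^\top$.

(2) Let $E=\{\sigma_m(A)\ge\lambda/4\}$. Since $\lambda\ge2$, inequality (6) with $t=\lambda/4$ gives $\mathbf P(E^c)\le p$. By Lemma 4.1,

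$$\mathbf E\big[\|\widehat A-\widehat B\|_F\,\mathbf 1_E\big]\le8w/\lambda .$$

The event $E$ depends only on $AA^\top$, so $\mathcal L(\widehat A\mid E)=\mu$. Dividing by $\mathbf P(E)$ proves the conditional bound. Since $\|\widehat A-\widehat B\|_F\le2\sqrt m$ always, we also get $\mathbf E\|\widehat A-\widehat B\|_F\le\eta$.

(3) The row $\widehat A_i$ is uniform on the unit sphere. Let $\chi\ge0$ be independent of it, with $\chi^2$ chi-squared on $n^2$ degrees of freedom. Then $z=\chi\widehat A_i/n$ has law $\mathcal N(0,n^{-2}I)$, and

$$\mathbf E\|\widehat B_i-z\|\le\eta+\mathbf E|1-\chi/n|\le\eta+\mathbf E|1-\chi^2/n^2|\le\eta+\sqrt2/n .$$

This is the second inequality. The first follows by applying $n^{-2}\sum_j|ny_j|\le\|y\|$ to the difference of an optimally coupled pair. $\square$

## D Proof of Proposition 4.4

*Proof.* (a) Choose $U$ and $\Sigma$ in $A=U\Sigma V^\top$ as functions of $AA^\top$. By the invariance argument in Appendix C, $V^\top=U^\top\widehat A$ has law $\mu$ and is independent of $\Sigma$. Let $x$ be its first column. The singular values $\sigma_i$ of $A$ are almost surely positive and distinct.

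Put $\Delta=\sigma_1-\sigma_m$, so that $\mathbf E\Delta\le2$. Call a pair $(2k-1,2k)$ *close* if $\sigma_{2k-1}-\sigma_{2k}\le4\Delta/m$. The gaps of the $m/2$ pairs sum to at most $\Delta$, so at least $m/4$ pairs are close.

Let $B=U\Sigma'V^\top$, where $\Sigma'$ exchanges the two singular values in each close pair with $|x_{2k-1}|<|x_{2k}|$. Then $\|A-B\|_F\le4\Delta/\sqrt m$, whence $w\le8/\sqrt m$. Up to row signs, $V_B^\top$ is $V^\top$ with the corresponding rows exchanged.

The function

$$f(Z)=\frac1{\sqrt m}\sum_{k=1}^{m/2}\big(|Z_{2k-1,1}|-|Z_{2k,1}|\big)$$

is 1-Lipschitz and ignores row signs. By symmetry, $\mathbf Ef(V_A^\top)=0$. Given $\Sigma$, each summand for $V_B^\top$ has mean $\mathbf E\big||x_1|-|x_2|\big|$ if its pair is close, and mean zero otherwise.

The pair $(x_1,x_2)$ has the law of $(g_1,g_2)/\|g\|$ for a standard Gaussian $g\in\mathbb R^{n^2}$. The length and direction of $g$ are independent, so

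$$\mathbf E\big||x_1|-|x_2|\big|=\frac{\kappa}{\mathbf E\|g\|}\ge\frac\kappa n,\qquad \kappa:=\mathbf E\big||g_1|-|g_2|\big|>0 .$$

Hence $\mathbf Ef(V_B^\top)\ge\kappa\sqrt m/(4n)$, which proves the lower bound.

Finally, $|f(V_A^\top)|$ and $|f(V_B^\top)|$ are at most $\|x\|$, and $\mathbf E\|x\|^2=m/n^2$. By Cauchy–Schwarz, conditioning on an event of probability $1-o(1)$ changes either mean by $o(\sqrt m/n)$.

(b) Couple $A$ and $B$ optimally. Let $v$ be the $i$-th right singular vector of $B$ and $u$ the corresponding left one, so that $B^\top u=\sigma_i(B)v$. Since singular values are 1-Lipschitz,

$$\|\lambda v-A^\top u\|\le|\lambda-\sigma_i(A)|+2\|A-B\|_F .$$

Integrating (6) gives $\mathbf E|\lambda-\sigma_i(A)|\le1+\sqrt{2\pi/m}\le4$. Let $g_1,\dots,g_{n^2}$ now denote the columns of $\sqrt m\,A$. By Cauchy–Schwarz,

$$\frac1{n^2}\sum_j\mathbf E\big|nv_j-\langle u,g_j\rangle\big|\le(4+2w)\frac{\sqrt m}n. \tag{7}$$

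Let $\phi_j$ be 1-Lipschitz functions with $\phi_j(0)=0$, and let $\epsilon_j$ be independent random signs. The standard symmetrization and contraction inequalities (Boucheron et al., 2013, Section 11.3) give, in turn,

$$\mathbf E\sup_{\|y\|=1}\sum_j\big(\phi_j(\langle y,g_j\rangle)-\mathbf E\phi_j(\langle y,g_j\rangle)\big)\le2\,\mathbf E\sup_{\|y\|=1}\sum_j\epsilon_j\phi_j(\langle y,g_j\rangle)\le2\,\mathbf E\Big\|\sum_j\epsilon_jg_j\Big\|\le2n\sqrt m .$$

For each fixed unit vector $y$, the variable $\langle y,g_j\rangle$ is standard Gaussian. Evaluating the supremum at $y=u$ and optimizing each $\phi_j$ therefore yields

$$\sum_jW_1\big(\mathcal L(\langle u,g_j\rangle),\mathcal N(0,1)\big)\le2n\sqrt m .$$

Dividing by $n^2$ and adding (7) proves the claim. $\square$
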